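# Error Exponents of Bayes Optimal Adaptive Experiments for Treatment Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyman allocation is asymptotically minimax and Bayes optimal for choosing between two treatments. We ask how fast the probability of a wrong choice can decay at a fixed distribution when the experiment is required to be asymptotically Bayes optimal. We find the best exponent exactly, for any number of treatments, each with its own one-parameter exponential family. It is a Neyman-weighted Kullback–Leibler distance between the closest pair of treatments, even when neither member of that pair is the best. We then ask whether one experiment attains this exponent at all distributions at once. For Gaussian outcomes with a common variance, the answer is yes if and only if there are at most three treatments. For two treatments from different families, an experiment that switches treatment only once is minimax optimal, Bayes optimal, and attains the exponent at every gap, under a monotonicity condition that cannot be dropped.

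## 1 Introduction

Kato (2025) distinguishes three ways of evaluating an adaptive experiment for treatment choice: its worst-case regret, its regret averaged over a prior, and its regret at a fixed distribution. That paper shows that one Neyman-type experiment can serve the first two criteria. We study what the second criterion leaves available for the third.

The two criteria concern different events. Average regret is determined by distributions whose top two means differ by order $T^{-1/2}$, while regret at a fixed distribution is determined by large deviations. However, a large deviation can imitate a tie, and Bayes optimality prescribes what the experimenter must do at a tie. This link turns out to determine the exponent.

Section 3 defines our experiments and Section 4 the outcome models. Sections 5 and 6 give lower and upper bounds, whose proofs are in the appendices.

### 1.1 Setup

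There are $K\ge2$ treatments. The outcomes of treatment $d$ follow a known exponential family with unknown mean $\mu_d$ in a compact interval $\mathcal M$. Their standard deviation is $\sigma_d(\mu_d)$, and $\mathrm{KL}_d(x,\mu)$ is the divergence between the members with means $x$ and $\mu$.

**Adaptive experiment.** In each of $T$ rounds, the experimenter allocates a treatment using past observations and possibly randomization, and observes one outcome. The experimenter then chooses a treatment $\widehat d_T$. An experiment $\pi$ specifies such a procedure for every $T$.

**Regret and exponent.** Let $\mathrm{Regret}_{\boldsymbol\mu}=\max_d\mu_d-\mathbb E_{\boldsymbol\mu}[\mu_{\widehat d_T}]$. When $\boldsymbol\mu$ has a unique best treatment, let $p_T(\boldsymbol\mu)$ be the probability of not choosing it, and define the error exponent
$$R_\pi(\boldsymbol\mu)=\liminf_{T\to\infty}-\tfrac1T\log p_T(\boldsymbol\mu).$$
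The regret has the same exponent. All statements about exponents refer to such $\boldsymbol\mu$.

**Bayes optimality.** Every prior $H$ in this paper has a continuous positive density $h$ on $\mathcal M^K$. An experiment is *Bayes optimal for $H$* if $\int\mathrm{Regret}_{\boldsymbol\mu}\,dH$ is $1+o(1)$ times its infimum over procedures with budget $T$.

**Notation.** For $i\ne j$ and $\lambda\in\mathcal M$, put
$$s_{ij}(\lambda)=\sigma_i(\lambda)+\sigma_j(\lambda),\qquad w_{ij}(\lambda)=\sigma_i(\lambda)/s_{ij}(\lambda).$$
Thus $w_{ij}(\lambda)$ is the Neyman share of $i$ when $i$ and $j$ tie at $\lambda$. Let $N_d$ be the number of allocations to $d$. We regard the outcomes of $d$ as read in order from an i.i.d. sequence, and write $\bar Y_d(n)$ for the mean of its first $n$ terms, interpolated linearly between integers.

### 1.2 Contributions

Define
$$\Gamma(\boldsymbol\mu)=\min_{i\ne j}\ \min_{\lambda\in\mathcal M}\Big\{w_{ij}(\lambda)\,\mathrm{KL}_i(\lambda,\mu_i)+w_{ji}(\lambda)\,\mathrm{KL}_j(\lambda,\mu_j)\Big\}.$$
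For Gaussian outcomes,
$$\Gamma(\boldsymbol\mu)=\min_{i\ne j}\frac{(\mu_i-\mu_j)^2}{2(\sigma_i+\sigma_j)^2}.$$
The minimum includes pairs of inferior treatments. We prove three results.

1. For every $K$, all families, every prior and every $\boldsymbol\mu$,
$$\max_{\pi\text{ Bayes optimal}}R_\pi(\boldsymbol\mu)=\Gamma(\boldsymbol\mu).$$
2. For Gaussian outcomes with a common variance, a single Bayes optimal experiment attains this maximum at every $\boldsymbol\mu$ if and only if $K\le3$.
3. For $K=2$, a single experiment is minimax optimal, Bayes optimal, and attains $\Gamma$ at every $\boldsymbol\mu$, under a condition that holds for both examples in Section 4 of Kato (2025). For some other pairs of families, no experiment attains $\Gamma$ everywhere.

## 2 Literature review

**Minimax and Bayes regret.** Adusumilli (2022) establishes local minimax optimality of Neyman allocation for two treatments. Komiyama, Ariu, Kato and Qin (2023) obtain the $1/T$ rate of the Bayes regret with a pilot that screens out inferior treatments. Kato (2025) gives the Bayes constant for two treatments with treatment-specific families. We use that paper's model and its change of measure from a tie. We rederive the constant because we need to know what attaining it forces on the allocation.

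**Bayes optimality and exponents.** The closest result is that of Komiyama (2022). There, the exact Bayes procedure for three Gaussian treatments is shown to have only polynomially small regret at a distribution whose two inferior treatments tie. Since $\Gamma$ vanishes whenever two means coincide, our lower bound shows that every asymptotically Bayes optimal experiment loses exponential decay there. It also gives the exact limit at all other distributions. Li and Wan (2026) find a zero exponent under a different requirement, namely tracking the rate-optimal static allocation when Gaussian variances are unknown.

**Uniformly optimal exponents.** Kaufmann, Cappé and Garivier (2016) show that Neyman allocation has the best exponent for two Gaussian treatments with known variances. For two Bernoulli treatments, no experiment is best everywhere (Degenne, 2023), although none uniformly improves on equal allocation (Wang, Ariu and Proutiere, 2024). Goldberger (2026) rules out an everywhere-best experiment for $K\ge3$ in any class containing the static designs. The Bayes optimal class does not contain those designs, and we show that its threshold lies between three and four treatments. Our impossibility proof uses a reference distribution that changes over time, as in Komiyama, Tsuchiya and Honda (2022).

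## 3 Proposed experiments

Both experiments are defined for all sufficiently large $T$, and neither uses the prior.

### 3.1 Two treatments: one-switch Neyman allocation

Let $w=w_{12}$, extended to $\mathbb R$ by keeping it constant beyond each endpoint of $\mathcal M$.

**Treatment allocation phase.** Let
$$\tau=\inf\{n\in[1,T]:\ n=T\,w(\bar Y_1(n))\}.$$
Allocate treatment 1 in the first $\lceil\tau\rceil$ rounds and treatment 2 in the rest. By continuity $\tau$ exists, and $\lceil\tau\rceil$ is a stopping time.

**Treatment choice phase.** Choose 1 if $\bar Y_1(\tau)>\bar Y_2(T-\lceil\tau\rceil)$, and choose 2 otherwise.

The stopping rule resembles that of Chow and Robbins (1965). Here it makes the allocation equal, up to rounding, to the Neyman allocation for a tie at $\bar Y_1(\tau)$ on every sample path, including very unlikely ones.

### 3.2 Three treatments: the pair-and-reserve experiment

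The experimenter keeps a *pair* $\{i,j\}$ with $n$ observations each and a *reserve* $\ell$ with $m\le n$ observations.

**Treatment allocation phase.** Allocate each treatment $L=\lceil T^{9/10}\rceil$ times, so that $n=m=L$. While $2n+m\le T-2$, repeat the following.

1. If $m=n$, make a treatment with the lowest sample mean the reserve.
2. Compute $v=|\bar Y_i(n)-\bar Y_j(n)|$ and $D=|\bar Y_\ell(m)-\max\{\bar Y_i(n),\bar Y_j(n)\}|$.
3. If $m<n$ and
$$mD^2<nv^2\,\frac{T}{T-2n},\tag{1}$$
allocate $\ell$ once (a *reserve step*). Otherwise allocate $i$ and $j$ once each (a *pair step*).

At most one round is left over, and its outcome is ignored.

**Treatment choice phase.** Choose a treatment with the highest sample mean.

The factor $T/(T-2n)$ postpones most sampling of the reserve until the order within the pair has little time left to change.

## 4 Outcome models

Treatment $d$ has densities $\exp(\theta y-b_d(\theta))$ from a regular, nondegenerate exponential family. The interval $\mathcal M$ has nonempty interior and lies inside the open range of means of every family. Hence $\sigma_d$ is smooth and positive on $\mathcal M$, the natural parameter satisfies $\theta_d'(\mu)=\sigma_d^{-2}(\mu)$, and
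$$\mathrm{KL}_d(x,\mu)=\int_\mu^x\frac{x-u}{\sigma_d^2(u)}\,du .$$
We do not assume sub-Gaussian tails.

Extend $\mathrm{KL}_d(\cdot,\mu)$ to $\mathbb R$ as the Cramér rate function, which is convex and vanishes at $\mu$. The Chernoff bound and Doob's inequality for the reverse martingale $\bar Y_d(n)$ give, uniformly in $\mu_d\in\mathcal M$ and for integers $n$,
$$\mathbb P\big(n\,\mathrm{KL}_d(\bar Y_d(n),\mu_d)\ge z\big)\le2e^{-z},\tag{2}$$
$$\mathbb P\Big(\sup_{k\ge n}|\bar Y_d(k)-\mu_d|\ge u\Big)\le2e^{-cnu^2}\qquad(0\le u\le\operatorname{diam}\mathcal M),\tag{3}$$
for some $c>0$.

The next condition is used only in Theorem 6.2.

**Assumption 4.1.** $K=2$, and for each $\mu\in\mathcal M$ the function $x\mapsto w_{12}(x)\mathrm{KL}_1(x,\mu)$ on $\mathcal M$ is nonincreasing for $x\le\mu$ and nondecreasing for $x\ge\mu$.

It suffices that $\sigma_2/\sigma_1$ be concave. In that case $1/w_{12}$ is concave, so for each $z\ge0$ the set $\{x:\mathrm{KL}_1(x,\mu)-z/w_{12}(x)\le0\}$ is an interval containing $\mu$.

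**Example.** The ratio $\sigma_2/\sigma_1$ is concave in each of these cases:

- The two families are identical.
- Treatment 1 is Gaussian, and treatment 2 is Gaussian, Bernoulli, Poisson, gamma or negative binomial.
- Both are negative binomial, with $\sigma_d^2(\mu)=\mu+\mu^2/r_d$, labeled so that $r_1\ge r_2$.

## 5 Lower bounds

### 5.1 Lower bound for Bayes optimal experiments

Let $\mathcal T_{ij}$ be the set of $\boldsymbol\nu$ in the interior of $\mathcal M^K$ with $\nu_i=\nu_j=\lambda$ and $\nu_d<\lambda$ for all other $d$. Equip it with the measure $d\boldsymbol\nu=d\lambda\prod_{d\ne i,j}d\nu_d$, and set
$$C(H)=\frac12\sum_{i<j}\int_{\mathcal T_{ij}}s_{ij}(\lambda)^2h(\boldsymbol\nu)\,d\boldsymbol\nu .$$

**Theorem 5.1.** Every experiment satisfies $\liminf_T T\int\mathrm{Regret}_{\boldsymbol\mu}\,dH\ge C(H)$. If $T\int\mathrm{Regret}_{\boldsymbol\mu}\,dH\to C(H)$ for one prior $H$, then for every $\boldsymbol\mu$,
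$$p_T(\boldsymbol\mu)\ge\exp\{-T\,\Gamma(\boldsymbol\mu)-o(T)\}.$$

Theorem 6.1 shows that $C(H)$ is attainable. The hypothesis of the second statement is therefore equivalent to Bayes optimality for $H$.

### 5.2 Lower bound for four or more treatments

**Theorem 5.2.** Let $K\ge4$, with Gaussian outcomes of common variance. There are four mean vectors, each with distinct coordinates, and a constant $c_0>0$ such that every experiment satisfies
$$R_\pi(\boldsymbol\mu)\le(1-c_0)\,\Gamma(\boldsymbol\mu)$$
for at least one of the four.

Bayes optimality is not assumed here. The proof gives $c_0=5\times10^{-7}$, which we have not tried to optimize.

### 5.3 Approach to the proof

Near a tie, a Bayes optimal experiment must decide according to the sign of a certain score. Moving the common mean by $c/\sqrt T$ changes this score by $c$ times the departure from Neyman allocation. One decision must agree with all these scores, so the departure must vanish. The experiment therefore spends all but $o(T)$ rounds on the apparently tied pair, in Neyman proportions. The other treatments can then look inferior at no exponential cost, whatever their true means. This is why all pairs enter $\Gamma$.

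For Theorem 5.2, treatments 1 and 2 initially show a small gap of relative size $\gamma$. If the experimenter spends $2\gamma^2T$ rounds on the others, the gap closes and those rounds are wasted. If not, treatments 3 and 4 emerge as a new tied pair, and the rounds spent on 1 and 2 have produced too little evidence.

## 6 Upper bounds and asymptotic optimality

### 6.1 The exact exponent

**Theorem 6.1.** For every $\boldsymbol\mu^0$, there is an experiment with $R_\pi(\boldsymbol\mu^0)=\Gamma(\boldsymbol\mu^0)$ and $T\int\mathrm{Regret}_{\boldsymbol\mu}\,dH\to C(H)$ for every prior $H$.

Together with Theorem 5.1, this proves the first claim of Section 1.2. The experiment depends on $\boldsymbol\mu^0$. The next two theorems remove that dependence.

### 6.2 Experiments that attain the exponent everywhere

Let $c_*=\max_{x>0}x\Phi(-x)\approx0.170$.

**Theorem 6.2.** Under Assumption 4.1, one-switch Neyman allocation is Bayes optimal for every prior and has exponent $\Gamma(\boldsymbol\mu)$ at every $\boldsymbol\mu$. It is also minimax optimal:
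$$\lim_{T\to\infty}\sqrt T\sup_{\boldsymbol\mu}\mathrm{Regret}_{\boldsymbol\mu}=c_*\max_{\lambda\in\mathcal M}s_{12}(\lambda),$$
and no experiment has a smaller lower limit.

*Remark.* This minimax constant differs from the one displayed in Kato (2025). The maximizer of $x\Phi(-x)$ is about $0.75$ rather than $1$, and the two standard deviations must be evaluated at a common mean. No proof below relies on a result of that paper.

**Theorem 6.3.** For three Gaussian treatments with common variance $\sigma^2$, the pair-and-reserve experiment is Bayes optimal for every prior, and at every $\boldsymbol\mu$ its exponent is
$$\Gamma(\boldsymbol\mu)=\min_{i\ne j}\frac{(\mu_i-\mu_j)^2}{8\sigma^2}.$$

**Corollary 6.4.** For Gaussian outcomes with a common variance, some Bayes optimal experiment has an exponent at least as large as that of every other Bayes optimal experiment at every $\boldsymbol\mu$ if and only if $K\le3$.

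Indeed, by Theorems 5.1 and 6.1, such an experiment is exactly a Bayes optimal one that attains $\Gamma$ everywhere. Theorems 6.2 and 6.3 provide one for $K=2,3$, and Theorem 5.2 excludes one for $K\ge4$.

### 6.3 Approach to the proof

Bayes optimality follows from a central limit argument common to the three theorems. For the exponents, we show pathwise that a wrong choice forces a bounded number of block averages to have total rate at least $T\Gamma-o(T)$. There are only polynomially many choices of blocks, so a union bound preserves the exponent.

## 7 On the condition for two treatments

**Proposition 7.1.** There are two exponential families for which no experiment attains $\Gamma$ at every $\boldsymbol\mu$.

*Proof.* Let $\mathcal M=[-19,19]$ and $\kappa>0$. Take $b_1(\theta)=-\theta+\kappa(\cosh\theta-1)$ and $b_2(\theta)=\theta+\kappa(\cosh\theta-1)$, which generate shifted differences of Poisson variables. Then
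$$\sigma_1^2(x)=\sqrt{\kappa^2+(x+1)^2},\qquad\sigma_2^2(x)=\sqrt{\kappa^2+(x-1)^2}.$$
Put $\boldsymbol\nu=(-1,1)$, $\boldsymbol\mu=(19,1)$ and $\boldsymbol\mu'=(-1,-19)$. We have $\mathrm{KL}_1(-1,19)=\mathrm{KL}_2(1,-19)\le20$. The chain rule and data processing for the divergence give
$$20\,\mathbb E_{\boldsymbol\nu}N_1\ge\mathbb P_{\boldsymbol\nu}(\widehat d_T=2)\log\frac1{p_T(\boldsymbol\mu)}-\log2,$$
and the same inequality for $N_2$ and $\boldsymbol\mu'$. An experiment attaining $\Gamma(\boldsymbol\nu)>0$ therefore has $R_\pi(\boldsymbol\mu)+R_\pi(\boldsymbol\mu')\le20$.

Let $\kappa\to0$ along a sequence on which the minimizer $\lambda_\kappa$ in $\Gamma(\boldsymbol\mu)$ converges. If its limit is not 1, then $\mathrm{KL}_2(\lambda_\kappa,1)\to\infty$ while $w_{21}(\lambda_\kappa)$ stays bounded away from zero. If its limit is 1, then $w_{12}(\lambda_\kappa)\to1$ and
$$\mathrm{KL}_1(\lambda_\kappa,19)\to\int_1^{19}\frac{u-1}{u+1}\,du=18-2\log10>13.$$
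Thus $\Gamma(\boldsymbol\mu)>13$ for small $\kappa$. By symmetry $\Gamma(\boldsymbol\mu')=\Gamma(\boldsymbol\mu)$, so the two cannot both be attained. ∎

## 8 Conclusion

Asymptotic Bayes optimality limits the error exponent to the Neyman-weighted distance between the closest pair of treatments, and this limit is exact at each distribution. With Gaussian outcomes of common variance, one experiment attains it everywhere precisely when $K\le3$. We have not characterized which other triples of families admit such an experiment, or how large the unavoidable loss is for $K\ge4$.

## Appendix A. Proof of the lower bound for Bayes optimal experiments (Theorem 5.1)

**Step 1: testing at a tie.** Fix an ordered pair $(i,j)$ and $\boldsymbol\nu\in\mathcal T_{ij}$, and write $s=s_{ij}(\lambda)$. In each round that allocates neither $i$ nor $j$, draw an extra outcome of $i$, hidden from the experimenter. Every round now has exactly one outcome $X$ of $i$ or $j$. Give it the score $(X-\lambda)/\sigma_i(\lambda)$ if it comes from $i$, and $-(X-\lambda)/\sigma_j(\lambda)$ if it comes from $j$. Let $Z_T(\lambda)$ be the sum of the scores divided by $\sqrt T$.

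Under $\mathbb P_{\boldsymbol\nu}$, the scores are martingale differences with conditional variance one and bounded conditional fourth moments. Hence $Z_T(\lambda)\Rightarrow\mathcal N(0,1)$ for every experiment.

For $t>0$, let
$$\boldsymbol\nu^\pm=\boldsymbol\nu\pm\frac t{\sqrt T}\big(w_{ij}(\lambda)\mathbf e_i-w_{ji}(\lambda)\mathbf e_j\big).$$
For $d=i,j$, the natural parameter moves by $t/(s\sigma_d(\lambda)\sqrt T)+O(1/T)$ in absolute value, and the divergence per outcome is $t^2/(2s^2T)+O(T^{-3/2})$. The likelihood ratios $\Lambda^\pm$ of $\boldsymbol\nu^\pm$ to $\boldsymbol\nu$ for the augmented data therefore satisfy
$$\log\Lambda^\pm=\pm\frac tsZ_T(\lambda)-\frac{t^2}{2s^2}+o_{\mathbb P}(1).\tag{4}$$
They are uniformly integrable, because they and their weak limits have mean one.

Put $\varphi=\mathbf 1\{\widehat d_T=i\}$. Then
$$e_T(\boldsymbol\nu,t):=\mathbb P_{\boldsymbol\nu^+}(\varphi=0)+\mathbb P_{\boldsymbol\nu^-}(\varphi=1)=\mathbb E_{\boldsymbol\nu}\min(\Lambda^+,\Lambda^-)+g_T(\boldsymbol\nu,t),\tag{5}$$
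where
$$g_T(\boldsymbol\nu,t)=\mathbb E_{\boldsymbol\nu}\Big[|\Lambda^+-\Lambda^-|\,\mathbf 1\big\{\varphi\ne\mathbf 1\{\Lambda^+>\Lambda^-\}\big\}\Big]\ge0.$$
By (4), the first term on the right of (5) tends to $2\Phi(-t/s)$.

**Step 2: the Bayes bound.** Choose an orientation of each unordered pair, compact sets $B_{ij}\subset\mathcal T_{ij}$, and $t_0<\infty$. For large $T$, the maps $(\boldsymbol\nu,t)\mapsto\boldsymbol\nu^\pm$ on $B_{ij}\times(0,t_0]$ are injective and have disjoint images in $\mathcal M^K$. Their absolute Jacobians are $(1+o(1))/\sqrt T$, uniformly. A wrong choice at $\boldsymbol\nu^\pm$ costs at least $t/\sqrt T$. Thus
$$T\int\mathrm{Regret}_{\boldsymbol\mu}\,dH\ge(1-o(1))\sum_{\{i,j\}}\int_{B_{ij}}\int_0^{t_0}t\,e_T(\boldsymbol\nu,t)\,dt\ h(\boldsymbol\nu)\,d\boldsymbol\nu.\tag{6}$$
We have $\int_0^\infty2t\Phi(-t/s)\,dt=s^2/2$. Letting $T\to\infty$ and then enlarging the sets $B_{ij}$ and $t_0$ proves the first statement.

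**Step 3: allocation at ties.** Suppose the left side of (6) tends to $C(H)$. The first term of (5) accounts for all of $C(H)$ as the domains grow. Hence the integral of $t\,g_Th$ over each fixed domain tends to zero.

By (4), if $g_T(\boldsymbol\nu,t)\to0$ along a subsequence, then so does
$$\epsilon_T(\boldsymbol\nu):=\mathbb P_{\boldsymbol\nu}\big(\varphi\ne\mathbf 1\{Z_T(\lambda)>0\}\big).$$
Therefore $\epsilon_T\to0$ in Lebesgue measure on $\mathcal T_{ij}$. By translation invariance, the same holds for $\epsilon_T(\boldsymbol\nu_c)$, where $\boldsymbol\nu_c=\boldsymbol\nu+c(\mathbf e_i+\mathbf e_j)/\sqrt T$ and $c$ is any integer. Every subsequence thus has a further subsequence along which $\epsilon_T(\boldsymbol\nu_c)\to0$ for all integers $c$ and almost every $\boldsymbol\nu$. Fix such a subsequence and such a $\boldsymbol\nu$.

The second moment of $d\mathbb P_{\boldsymbol\nu}/d\mathbb P_{\boldsymbol\nu_c}$ under $\mathbb P_{\boldsymbol\nu_c}$ is at most $(1+O(1/T))^T=O(1)$. Consequently, with $\mathbb P_{\boldsymbol\nu}$-probability tending to one,
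$$\varphi=\mathbf 1\{Z_T(\lambda+c/\sqrt T)>0\}.$$
Moreover,
$$Z_T(\lambda+c/\sqrt T)=Z_T(\lambda)-cA_T+o_{\mathbb P}(1),\qquad A_T=\frac{1-N_j/T}{\sigma_i(\lambda)}-\frac{N_j/T}{\sigma_j(\lambda)}.$$
Applying this with $c$ and $-c$ gives $|cA_T|\le|Z_T(\lambda)|+o_{\mathbb P}(1)$. Since $c$ is arbitrary, $A_T\to0$ in probability, which means $N_j/T\to w_{ji}(\lambda)$. Also $\mathbb P_{\boldsymbol\nu}(\widehat d_T=i)\to1/2$.

Repeat the argument with the orientation reversed. Along a further subsequence, for almost every $\boldsymbol\nu\in\mathcal T_{ij}$,
$$\Big(\frac{N_i}T,\frac{N_j}T\Big)\xrightarrow{\mathbb P_{\boldsymbol\nu}}\big(w_{ij}(\lambda),w_{ji}(\lambda)\big),\qquad\mathbb P_{\boldsymbol\nu}(\widehat d_T=i),\ \mathbb P_{\boldsymbol\nu}(\widehat d_T=j)\to\tfrac12.\tag{7}$$
In particular, all other treatments receive $o_{\mathbb P}(T)$ rounds.

**Step 4: the exponent.** Fix $\boldsymbol\mu$, and begin Step 3 with a subsequence attaining $\limsup_T-T^{-1}\log p_T(\boldsymbol\mu)$. For the original data, $\log(d\mathbb P_{\boldsymbol\nu}/d\mathbb P_{\boldsymbol\mu})$ equals $\sum_dN_d\mathrm{KL}_d(\nu_d,\mu_d)$ plus a $\mathbb P_{\boldsymbol\nu}$-martingale of variance $O(T)$. By (7), it equals $T(f+o_{\mathbb P}(1))$, where
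$$f=w_{ij}(\lambda)\mathrm{KL}_i(\lambda,\mu_i)+w_{ji}(\lambda)\mathrm{KL}_j(\lambda,\mu_j).$$
At least one of $i,j$ is not best under $\boldsymbol\mu$. Changing measure gives
$$p_T(\boldsymbol\mu)\ge\big(\tfrac12-o(1)\big)e^{-T(f+a)}\qquad\text{for every }a>0.$$
This holds for every pair and a dense set of $\lambda\in\mathcal M$. Continuity in $\lambda$ completes the proof. ∎

## Appendix B. Proof of the lower bound for four or more treatments (Theorem 5.2)

Rescale and translate so that the variance is one and 0 is interior to $\mathcal M$. For small $\delta>0$, define
$$\mathbf a^\pm=\delta\big(\pm\tfrac12,\mp\tfrac12,-\tfrac32,-\tfrac52\big),\qquad\mathbf b^\pm=\delta\big(\tfrac12,-\tfrac12,2\pm\tfrac12,2\mp\tfrac12\big).$$
In all four vectors, give any treatment $d\ge5$ the mean $-(d-\frac32)\delta$. Each vector has $\Gamma=\delta^2/8$, and their best treatments are 1, 2, 3 and 4.

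Let $\gamma=10^{-3}$. We define a law $\mathbb Q$ under which outcomes are conditionally Gaussian with variance one. Initially, treatments 1 and 2 have means $\gamma\delta/2$ and $-\gamma\delta/2$, and the others have their means in $\mathbf a^\pm$. Let $U$ count the allocations to $\{1,2\}$ so far, and let $V$ count all other allocations. Exactly one of two events occurs.

- **Event $\mathcal A$:** $V$ reaches $2\gamma^2T$ before $U$ reaches $T/2$. The means then stay unchanged, except that those of treatments 1 and 2 are exchanged once $U$ reaches $T/2$.
- **Event $\mathcal B$:** $U$ reaches $T/2$ first. The first four means then become $\delta(\frac12,-\frac12,2,2)$.

Let $I(\boldsymbol\mu)$ be the sum over rounds of the conditional divergence from $\mathbb Q$ to $\mathbb P_{\boldsymbol\mu}$, in units of $\delta^2/8$. We omit $O(1)$ rounding terms.

On $\mathcal A$, only treatments 1 and 2 contribute to $I(\mathbf a^\pm)$. They are allocated at most $T/2$ times before the exchange and at most $(1/2-2\gamma^2)T$ times after it. Each allocation costs $(1-\gamma)^2$ in one of these periods and $(1+\gamma)^2$ in the other. For both signs,
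$$I(\mathbf a^\pm)\le T\big[1+\gamma^2-2\gamma^2(1-\gamma)^2\big]\le T(1-\gamma^2/2).$$

On $\mathcal B$, the first $T/2$ allocations to $\{1,2\}$ cost $(1-\gamma)^2$ each. At most $2\gamma^2T$ other allocations precede the change, and each costs at most 100, since the means differ by at most $5\delta$. At most $T/2$ rounds follow, each costing at most 1. Hence
$$I(\mathbf b^\pm)\le T\big[\tfrac12(1-\gamma)^2+200\gamma^2+\tfrac12\big]\le T(1-\gamma^2/2).$$

One of $\mathcal A,\mathcal B$ has $\mathbb Q$-probability at least $1/2$, and its two vectors have different best treatments. So for one of the four vectors $\boldsymbol\mu$, with $\mathbb Q$-probability at least $1/4$, the choice is wrong for $\boldsymbol\mu$ and $I(\boldsymbol\mu)\le T(1-\gamma^2/2)+O(1)$.

The difference $\log(d\mathbb Q/d\mathbb P_{\boldsymbol\mu})-I(\boldsymbol\mu)\delta^2/8$ is a $\mathbb Q$-martingale of variance $O(T)$. Therefore
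$$p_T(\boldsymbol\mu)\ge\big(\tfrac14-o(1)\big)\exp\big\{-T(1-\gamma^2/2)\delta^2/8-T^{2/3}\big\}.$$
One of the four vectors satisfies this for infinitely many $T$, which proves the theorem with $c_0=\gamma^2/2$. ∎

## Appendix C. Preliminaries for the proofs of upper bounds

Let $W_d=\max_{1\le n\le T}n\,\mathrm{KL}_d(\bar Y_d(n),\mu_d)$, over integers $n$. By (2), $\mathbb E e^{aW_d}=O(T)$ for each $a\in(0,1)$. Independence and Markov's inequality give, for $i\ne j$,
$$\mathbb P\big(W_i+W_j\ge Tz-o(T)\big)\le e^{-Tz+o(T)}.\tag{8}$$

Put $L=\lceil T^{9/10}\rceil$, $\varepsilon=T^{-2/5}$ and $\eta=T^{-1/4}$. Let $\mathcal G$ be the event that all running means with at least $L$ terms are within $\varepsilon$ of their expectations. By (3), $\mathbb P(\mathcal G^c)=o(1/T)$ uniformly in $\boldsymbol\mu$.

**Lemma C.1.** Suppose there is a sequence $\rho_T\to0$ such that the following hold on $\mathcal G$, for all large $T$ and all $\boldsymbol\mu$.

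(a) The chosen treatment has mean within $6\varepsilon$ of the best.

(b) Suppose the best treatment $i$ and the second best $j$ are within $6\varepsilon$, and all others are at least $\eta$ below $j$. Then a wrong choice implies $\bar Y_i(n)\le\bar Y_j(n')$ for some $n,n'$ with $|n/T-w_{ij}(\mu_j)|\le\rho_T$ and $|n'/T-w_{ji}(\mu_j)|\le\rho_T$.

Then $T\int\mathrm{Regret}_{\boldsymbol\mu}\,dH\to C(H)$ for every prior. If $K=2$, then also $\limsup_T\sqrt T\sup_{\boldsymbol\mu}\mathrm{Regret}_{\boldsymbol\mu}\le c_*\max_\lambda s_{12}(\lambda)$.

*Proof.* The event $\mathcal G^c$ contributes $o(1/T)$ to the regret. On $\mathcal G$, vectors with top gap above $6\varepsilon$ contribute nothing. Vectors with a smaller top gap and a third mean within $\eta$ of the second have prior mass $O(\varepsilon\eta)$. They contribute $O(\varepsilon^2\eta)=o(1/T)$.

Write almost every remaining vector as $\boldsymbol\nu+t\mathbf e_i/\sqrt T$, with $\boldsymbol\nu\in\mathcal T_{ij}$ and $t>0$. By (a), a wrong choice on $\mathcal G$ costs exactly $t/\sqrt T$. By Kolmogorov's inequality, each running mean varies by $o_{\mathbb P}(T^{-1/2})$ over the range of counts in (b). Since $\sigma_i^2/w_{ij}+\sigma_j^2/w_{ji}=s_{ij}^2$, the central limit theorem bounds the probability of the event in (b) by $\Phi(-t/s_{ij}(\lambda))+o(1)$. This is uniform in $\lambda$ and bounded $t$, because third moments are uniformly bounded. By (3), the same probability is at most $4e^{-c't^2}$ for some $c'>0$.

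By dominated convergence, each ordered pair contributes at most $\frac14\int_{\mathcal T_{ij}}s_{ij}^2h\,d\boldsymbol\nu+o(1)$ to $T$ times the average regret. These terms sum to $C(H)$, and Theorem 5.1 gives the matching lower bound. For $K=2$, multiplying the two probability bounds by $t$ and taking the supremum gives the last claim. ∎

## Appendix D. Proof of the exact exponent (Theorem 6.1)

Let $b$ be the best treatment under $\boldsymbol\mu^0$. For each $i\ne b$, choose $x_i^*\in(\mu_i^0,\mu_b^0)$ with
$$\mathrm{KL}_i(x_i^*,\mu_i^0)=\mathrm{KL}_b(x_i^*,\mu_b^0)=:k_i .$$
Taking $\lambda=x_i^*$ shows that $k_i\ge\Gamma(\boldsymbol\mu^0)$. At $x_i^*$, the two divergences have slopes $\beta_i>0$ and $-\beta_i'<0$. Put $\alpha_i=\beta_i'/(\beta_i+\beta_i')$. Their tangent lines give
$$\alpha_i\mathrm{KL}_i(x,\mu_i^0)+(1-\alpha_i)\mathrm{KL}_b(y,\mu_b^0)\ge k_i\qquad\text{whenever }x\ge y.\tag{9}$$

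**The experiment.** Take a pilot of $L$ outcomes from each treatment, and project the pilot means onto $\mathcal M$. Let $i$ and $j$ have the largest and second largest projected means, and let $\lambda$ be the largest. From here on, $\bar Y_d$ refers to the outcomes after the pilot, and $\mathcal G$ also requires the pilot means to be accurate to $\varepsilon$.

1. If the top two pilot means differ by at most $4\varepsilon$, divide the remaining rounds between $i$ and $j$ in proportions $w_{ij}(\lambda)$ and $w_{ji}(\lambda)$. If both new means are within $6\varepsilon$ of $\lambda$, choose the treatment with the larger one. Otherwise choose $b$.
2. If they differ by more than $4\varepsilon$ and $i\ne b$, divide the remaining rounds between $i$ and $b$ in proportions $\alpha_i$ and $1-\alpha_i$. Choose the treatment with the larger new mean.
3. In the remaining case, allocate arbitrarily and choose $b$.

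**Bayes optimality.** On $\mathcal G$, in cases 2 and 3, treatment $i$ exceeds every other by more than $2\varepsilon$ and is chosen. In case 1, both new means are within $6\varepsilon$ of $\lambda$, and both $i$ and $j$ are within $6\varepsilon$ of the best. This proves (a) of Lemma C.1. Under the hypothesis of (b), the pilot selects the true top two, and $\lambda$ is within $O(\varepsilon)$ of their means. So (b) holds as well.

**Exponent.** Work under $\boldsymbol\mu^0$ and condition on the pilot. In case 1, an error requires both new means to be within $6\varepsilon$ of $\lambda$. The divergences are Lipschitz near $\mathcal M$, so this forces $W_i+W_j\ge T\Gamma(\boldsymbol\mu^0)-o(T)$. In case 2, an error forces $W_i+W_b\ge Tk_i-o(T)$ by (9). Case 3 gives no error. The $o(T)$ terms are uniform over pilots, so (8) gives $R_\pi(\boldsymbol\mu^0)\ge\Gamma(\boldsymbol\mu^0)$. Theorem 5.1 gives equality. ∎

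## Appendix E. Proof for two treatments (Theorem 6.2)

Write $X_1=\bar Y_1(\tau)$ and $X_2=\bar Y_2(T-\lceil\tau\rceil)$. The ratio $\tau/T=w(X_1)$ is bounded away from 0 and 1.

**Bayes and minimax optimality.** On $\mathcal G$, $|X_d-\mu_d|\le\varepsilon$ and $\tau/T=w(\mu_1)+O(\varepsilon)$. Lemma C.1 gives Bayes optimality and the minimax upper bound. For any experiment, (5) gives
$$\sqrt T\sup_{\boldsymbol\mu}\mathrm{Regret}_{\boldsymbol\mu}\ge\tfrac t2\,e_T(\boldsymbol\nu,t)\ge t\,\Phi(-t/s_{12}(\lambda))-o(1).$$
Taking the supremum over $t$ and interior $\lambda$ after the limit gives the minimax lower bound.

**Exponent.** Suppose $\mu_1>\mu_2$ and the choice is wrong, so that $X_1\le X_2$. Define
$$f(x)=w(x)\mathrm{KL}_1(x,\mu_1)+(1-w(x))\mathrm{KL}_2(x,\mu_2).$$
We have $f\ge\Gamma(\boldsymbol\mu)$ on all of $\mathbb R$, because outside $\mathcal M$ the weight is constant and both divergences increase with the distance from $\mathcal M$. We claim that
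$$w(X_1)\mathrm{KL}_1(X_1,\mu_1)+(1-w(X_1))\mathrm{KL}_2(X_2,\mu_2)\ge\Gamma(\boldsymbol\mu).\tag{10}$$
If $X_1\ge\mu_2$, then $\mathrm{KL}_2(X_2,\mu_2)\ge\mathrm{KL}_2(X_1,\mu_2)$, so the left side is at least $f(X_1)$. If $X_1<\mu_2$, the first term alone is at least $w(\mu_2)\mathrm{KL}_1(\mu_2,\mu_1)=f(\mu_2)$. Here we use Assumption 4.1, whose monotonicity extends beyond $\mathcal M$ because $w$ is constant there. The case $\mu_1<\mu_2$ follows by reflection.

Convexity gives $(\tau-1)\mathrm{KL}_1(X_1,\mu_1)\le W_1$, and we also have $(T-\tau-1)\mathrm{KL}_2(X_2,\mu_2)\le W_2$. Since $\tau=Tw(X_1)$, (10) implies $W_1+W_2\ge(T-O(1))\Gamma(\boldsymbol\mu)$. Now apply (8), and Theorem 5.1 for equality. ∎

## Appendix F. Proof for three treatments (Theorem 6.3)

The experiment is invariant under a common change of location and scale, so take $\sigma=1$.

### F.1 Bayes optimality

On $\mathcal G$, the chosen treatment is within $2\varepsilon$ of the best. Under the hypothesis of Lemma C.1(b), the worst treatment is the initial reserve, and throughout the experiment $v\le8\varepsilon$ and $D\ge\eta-2\varepsilon$. Since $T-2n\ge m$, condition (1) would imply $m<Tv/D=O(T^{17/20})$. For large $T$ this contradicts $m\ge L$. There are therefore no reserve steps, and each of the top two treatments receives $(T-L)/2+O(1)$ rounds. Lemma C.1 applies.

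### F.2 Reduction to a pathwise inequality

Fix $\boldsymbol\mu$ and let $\delta=\min_{i\ne j}|\mu_i-\mu_j|$. By Theorem 5.1, it suffices to show that the exponent is at least $\delta^2/8$, and we may assume $\delta>0$.

For an interval $J$ of integers, let $\bar Y_d(J)$ be the mean of the corresponding outcomes of $d$. Define
$$V_d=\max_{J,J'}\Big\{|J|\big(\bar Y_d(J)-\mu_d\big)^2+|J'|\big(\bar Y_d(J')-\mu_d\big)^2\Big\},\qquad V=V_1+V_2+V_3.$$
The maximum is over disjoint intervals in $\{1,\dots,T\}$, and an empty interval contributes zero. Thus $V$ is the maximum of polynomially many chi-square variables with at most six degrees of freedom. It is enough to prove that a wrong choice implies
$$V\ge T\delta^2/4-o(T),\tag{11}$$
with a nonrandom $o(T)$ term.

For integers $1\le k\le n\le T$ and any real $c$, expand the squares for the blocks $[1,k]$ and $(k,n]$ around $c$, and drop one nonnegative term. This gives
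$$V_d\ge k\big(\bar Y_d(k)-c\big)^2-2n\big(\bar Y_d(n)-c\big)(\mu_d-c)+n(\mu_d-c)^2.\tag{12}$$

Label the final pair $\{1,2\}$, with $N$ observations each, and the final reserve 3, with $m\le N$ observations. Put $T'=2N+m\in\{T-1,T\}$. Relabeling is always followed by a pair step, so the last pair step was on $\{1,2\}$. Let $x_1,x_2,x_3$ be the final sample means, labeled so that $x_1\ge x_2$ and the choice is 1 or 3.

If the choice is wrong, then either $(x_3-x_1)(\mu_3-\mu_1)\le0$ or treatment 2 is best. We treat these two cases in turn.

### F.3 Treatments 1 and 3 are misordered

Suppose $(x_3-x_1)(\mu_3-\mu_1)\le0$. If also $(x_3-x_1)(\mu_3-x_1)>0$, then $\mu_3$ lies between $x_1$ and $\mu_1$. This gives $V\ge N\delta^2\ge T'\delta^2/3$, and (11) holds.

Assume therefore that $(x_3-x_1)(\mu_3-x_1)\le0$. We may also assume $V<T\delta^2/4$. Let $m_0$ be the reserve's count at the last pair step, and put $E=m_0(\bar Y_3(m_0)-x_1)^2$. Applying (12) to treatment 3 with $c=x_1$ gives
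$$V\ge E+Q,\qquad Q=N(x_1-\mu_1)^2+N(x_2-\mu_2)^2+m(x_1-\mu_3)^2.\tag{13}$$

Let $v$ and $D$ be the statistics just before the last pair step. We claim that
$$(N-1)v^2\le\frac{3(m+3)}T\,m_0D^2.$$
If (1) failed at that step, this follows from $T-2(N-1)\le m+3$. Otherwise $m_0=N-1$ and the reserve had the lowest mean, so $D\ge v$ and $T\le3m+3$, which again gives the claim.

Since $V=O(T)$, each individual outcome is within $O(\sqrt T)$ of its mean. As $N\ge T'/3$, the last pair step moves each of the pair's sample means by $O(T^{-1/2})$. Using also $E\le V$, we obtain
$$\sqrt N\,(x_1-x_2)\le\sqrt{3m/T'}\,\sqrt E+O(1).\tag{14}$$

Define a seminorm on $\mathbb R^3$ by
$$\begin{aligned}\|z\|^2&=\min_c\big\{N(z_1-c)^2+N(z_2-c)^2+m(z_3-c)^2\big\}\\&=\frac{N^2(z_1-z_2)^2+Nm(z_1-z_3)^2+Nm(z_2-z_3)^2}{T'}.\end{aligned}$$
All gaps of $\boldsymbol\mu$ are at least $\delta$, one is at least $2\delta$, and $m\le N$. Hence $\|\boldsymbol\mu\|^2\ge\delta^2(N^2+5Nm)/T'$.

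On the other hand, $\|\boldsymbol\mu-(x_1,x_2,x_1)\|\le\sqrt Q$ and $\|(x_1,x_2,x_1)\|\le\sqrt N(x_1-x_2)$. By (13), (14) and the Cauchy–Schwarz inequality,
$$\|\boldsymbol\mu\|\le\sqrt{1+3m/T'}\,\sqrt V+O(1).$$
Consequently,
$$V\ge\delta^2\,\frac{N^2+5Nm}{2N+4m}-O(\sqrt T)\ge\frac{\delta^2}4(2N+m)-O(\sqrt T),$$
where the last inequality is equivalent to $10Nm\ge4m^2$. This proves (11).

### F.4 Treatment 2 is best

Let $\Delta=\mu_2-\mu_1\ge\delta$. Since $x_1\ge x_2$, we have $V\ge N\Delta^2/2$. This proves (11) if $\mu_3>\mu_1$, because then $\Delta\ge2\delta$. It also proves (11) if $m=L$.

In the remaining case, translate so that $\mu_1=-\Delta/2$, $\mu_2=\Delta/2$ and $\mu_3\le-3\delta/2$. Put $k=m-1$. We show that
$$V\ge N\delta^2/2+k\delta^2/4,\tag{15}$$
which implies (11). Consider the step in which treatment 3 received its last observation.

**(i) It was a reserve step.** Just before it, the counts were $(n,n,k)$ with $k<n\le N$. Let $v$ and $D$ be the statistics at that time, and set
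$$S(u)=u\big(\bar Y_1(u)-\bar Y_2(u)\big),\qquad z=\tfrac12\big(\bar Y_1(n)+\bar Y_2(n)\big),\qquad e=\bar Y_3(k)-\mu_3.$$
Use the blocks $[1,n]$ and $(n,N]$ for treatments 1 and 2, and decompose into sums and differences. This gives
$$V\ge\frac{N\Delta^2}2+\Delta S(N)+\frac{S(n)^2}{2n}+\frac{(S(N)-S(n))^2}{2(N-n)}+2nz^2+ke^2,\tag{16}$$
where the fourth term is zero if $n=N$. Recall that $S(N)\ge0$.

If $S(N)\ge k\delta/4$, then (15) follows. Otherwise $\Delta S(N)\ge S(N)^2/k$. The Cauchy–Schwarz inequality and $2N+k\le T$ give
$$\frac{S(N)^2}k+\frac{(S(N)-S(n))^2}{2(N-n)}\ge\frac{S(n)^2}{T-2n}.$$
The second, third and fourth terms of (16) therefore sum to at least
$$S(n)^2\Big(\frac1{2n}+\frac1{T-2n}\Big)=\frac{nv^2\,T}{2(T-2n)}>\frac{kD^2}2,$$
by (1). Hence $V\ge N\delta^2/2+k(D^2/2+2z^2+e^2)$.

Since $D\ge z-\bar Y_3(k)$, we have $3\delta/2\le-\mu_3\le D+|z|+|e|$. By the Cauchy–Schwarz inequality,
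$$D^2/2+2z^2+e^2\ge\frac{(3\delta/2)^2}{2+1/2+1}>\frac{\delta^2}4,$$
which proves (15).

**(ii) It was a pair step.** Just before it, the pair was $\{3,p\}$, with $k$ observations each. The reserve $q$ had $m_1\le k$ observations, where $\{p,q\}=\{1,2\}$. Either (1) failed or the counts were equal, and in both cases the statistics satisfied
$$m_1D^2\ge kv^2.\tag{17}$$
Put
$$a=|\bar Y_p(k)|,\qquad b=\sqrt{m_1/k}\,|\bar Y_q(m_1)|,\qquad e=|\bar Y_3(k)-\mu_3|.$$
Apply (12) with $c=0$ and $n=N$ to $p$ and $q$, with first blocks of lengths $k$ and $m_1$. The two cross terms sum to $N\Delta(x_1-x_2)\ge0$. Thus
$$V\ge N\delta^2/2+k(a^2+b^2+e^2).$$

Suppose that $a^2+b^2+e^2<\delta^2/4$. Then $\bar Y_p(k)-\bar Y_3(k)\ge3\delta/2-a-e>0$, so $p$ led the pair. By (17),
$$3\delta/2-a-e\le v\le\sqrt{m_1/k}\;D\le a+b.$$
This gives $3\delta/2\le2a+b+e<\sqrt6\,\delta/2$, a contradiction. Hence (15) holds.

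We have proved (11) in every case, so $p_T(\boldsymbol\mu)\le\exp\{-T\delta^2/8+o(T)\}$. ∎
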